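# Sub-Gaussian deviations and robustness under approximate differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize when an $(\varepsilon,\delta)$-differentially private estimator can have failure probability $\alpha\le 1/100$, for fixed $\varepsilon\le1$ and at least $\log(1/\alpha)$ observations. The characterization holds for every iid model, every metric loss and every $\delta$, up to constant factors in the error and the sample size. Two conditions are together necessary and sufficient. Some private estimator must succeed with constant probability after $\log(1/\alpha)$ adversarial deletions, and pairs of separated balls must be testable, without privacy, with error $\alpha$. Consequently, a private estimator with failure probability $\alpha$ can be made robust to $\log(1/\alpha)$ arbitrary corruptions at the same $\delta$, whereas group privacy stops at about $\log(1/\delta)/\varepsilon$ corruptions. The main tool is a selection mechanism that leaves $\delta$ unchanged. For means in separable Banach spaces, it turns any private approximation of the empirical mean into an estimator with sub-Gaussian deviations and a privacy term that does not depend on $\alpha$. A location family shows that the deletion condition cannot be dropped. The constructions are not computationally efficient in general.

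**Keywords:** Differential privacy, Sub-Gaussian estimators, Robustness, Location estimators.

## 1 Introduction

Differential privacy [12] requires that no single observation have much influence on the distribution of an estimator. Robust statistics asks for something similar, and Dwork and Lei [11] used the resemblance to build private estimators from robust ones. A third requirement is accuracy with very high probability. The benchmark there is a sub-Gaussian bound, in which confidence $1-\alpha$ adds a term of order $\sqrt{\log(1/\alpha)/n}$ to the error. In this paper we determine how robustness and confidence are related for $(\varepsilon,\delta)$-private estimators.

### 1.1 Motivation

Avella-Medina and Brunel [3] constructed private medians whose leading error term is sub-Gaussian. Their bounds allow $\alpha$ to be exponentially small in $n$ while $\delta$ stays fixed. Their methods did not give such bounds for the mean. They suggested that only robust statistics have private versions with sub-Gaussian deviations, and asked for an extension to robust statistics other than the median.

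Many particular problems have since been settled, including the median [31] and heavy-tailed means [4, 19, 17, 23]; see also [9]. For a general problem, the available tools are more limited.

The usual way to raise the confidence of a private estimator is to run it on $\log(1/\alpha)$ disjoint samples; see [1] for a recent use. This multiplies the entire sample size by $\log(1/\alpha)$. Private selection [15, 24] reuses one sample, but under approximate privacy it multiplies $\delta$ by a factor that grows with the number of runs allowed. Robust estimators can be made private by the transformations of [2, 16], which require tolerance to a number of corruptions that grows with the dimension. In the other direction, Georgiev and Hopkins [14] showed by group privacy that a private estimator with failure probability $\alpha$ is robust. The number of corruptions they obtain is at most of order $\min\{\log(1/\alpha),\log(1/\delta)\}/\varepsilon$.

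These results do not say what is needed in general when $\alpha$ is much smaller than $\delta$, which is most of the range covered in [3].

### 1.2 Our contributions

Write $k=\log(1/\alpha)$. All results below assume $\alpha\le1/100$, $\varepsilon\le1$ and $n\ge k$.

- For fixed $\varepsilon$ and every $\delta$, private estimation at confidence $1-\alpha$ is equivalent, up to constants, to the combination of two tasks. One is private estimation at constant confidence under $k$ deletions. The other is non-private testing between two balls with error $\alpha$ (Theorem 1). The estimator that we construct also tolerates $k/\varepsilon$ arbitrary corruptions. This proves a precise form of the suggestion in [3], together with its converse.

- We give a version whose constants do not depend on $\varepsilon$, for $\delta\le\varepsilon$ (Theorem 2). It applies to any statistic that tolerates $k/\varepsilon$ corruptions with probability $1-\alpha$. If the statistic has a private version that works with constant probability under those corruptions, then it has one that works with probability $1-\alpha$. These hypotheses are necessary when $\delta\le\varepsilon\alpha$.

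- For fixed $\varepsilon$, we obtain sub-Gaussian private mean estimators in every separable Banach space from any private approximation of the empirical mean (Corollary 2).

- We determine the worst-case price of confidence when nothing is assumed about deletions. Given the tests and a $(1,\delta^5)$-private estimator with constant confidence, a $(1,\delta)$-private estimator with confidence $1-\alpha$ costs a factor $O(1+k/\log(1/\delta))$ in sample size. A location family requires this factor whenever $2\log(1/\delta)\le k\le\delta^{-1/2}$ (Theorem 3).

The proofs use two ingredients that we believe to be new. The first is a mechanism that chooses a subsample and an output together, and reveals only the output (Proposition 1). The second is a bound on the harmonic mean of a subsampled function (Lemma 3).

## 2 Preliminaries

### 2.1 Definitions

Let $\mathcal P$ be a set of distributions on a standard Borel space $\mathcal X$, and let $\theta$ map $\mathcal P$ into a metric space $(\Theta,d)$. Estimators take values in a fixed countable set $U\subseteq\Theta$. When $\Theta$ is separable we take $U$ dense, so that rounding to $U$ costs arbitrarily little. The letter $C$ denotes absolute constants.

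It is convenient to let the sample size vary. A *dataset* is an element of $\mathcal D=\bigcup_{n\ge0}\mathcal X^n$. An *edit* replaces, inserts or deletes one entry. An *estimator* is a Markov kernel $M$ from $\mathcal D$ to $U$, so that $M(x,O)$ is the probability that its output on $x$ lies in $O$. Lemma 1 below shows that the usual setting with a fixed sample size is covered.

**Definition 1.** An estimator $M$ is *$(\varepsilon,\delta)$-private* if $M(x,O)\le e^\varepsilon M(x',O)+\delta$ for all $O\subseteq U$ and all $x,x'$ that differ by one edit.

We allow $\delta=1$, which imposes no constraint. Integrating over level sets shows that, for such $x,x'$ and any $f:U\to[0,b]$,

$$\sum_u M(x,u)f(u)\le e^\varepsilon\sum_uM(x',u)f(u)+b\delta. \tag{1}$$

For $P\in\mathcal P$ and $r\ge0$, put
$$\operatorname{err}^M_r(x)=M\big(x,\{u:d(u,\theta(P))>r\}\big).$$

**Definition 2.** An estimator $M$ is *$(r,\alpha,j)$-robust from $n$* if, for all $P\in\mathcal P$, all $N\ge n$ and $X\sim P^N$,
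$$\mathbb E\,\sup_{y}\operatorname{err}^M_r(y)\le\alpha ,$$
where $y$ ranges over the datasets obtained from $X$ by at most $j$ edits. It is *$(r,\alpha,j)$-resilient from $n$* if the same holds with deletions in place of edits. It is *$(r,\alpha)$-accurate from $n$* if the same holds with $y=X$.

Resilience is weaker than robustness, since the adversary cannot add anything to the data. The name is borrowed from a related property of point sets [29].

**Definition 3.** The problem is *$(r,\alpha)$-testable with $n$ observations* if, for all $u,v\in U$ with $d(u,v)>4r$, there is a test on $\mathcal X^n$ with the following property. Under $P^n$ it selects $u$ with probability at least $1-\alpha$ when $d(\theta(P),u)\le r$, and likewise for $v$. The test need not be private.

Estimators given as hypotheses are Borel. Suprema over deletions are finite maxima. Suprema over edits are upper semianalytic, hence universally measurable, and the estimator constructed in Theorem 2 is measurable in that sense.

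For a dataset $x$, let $S_p(x)$ be the subsequence that keeps each entry independently with probability $p$. If $X\sim P^N$, then $S_p(X)$ is an iid sample from $P$ given its length. Chernoff's bound gives

$$\mathbb P\big(|S_p(X)|<n\big)\le e^{-n}\qquad\text{when } Np\ge8n. \tag{2}$$

### 2.2 Background

Let $M$ be an estimator defined only on $\mathcal X^n$. We extend it to $\mathcal D$ as follows. Pad the dataset with a fixed point until it has at least $n$ entries, draw an ordered $n$-tuple uniformly without replacement, and apply $M$. Call the result $M^\circ$.

**Lemma 1.**

1. *If $M$ is $(\varepsilon,\delta)$-private for replacements, then $M^\circ$ is $(\varepsilon,\delta)$-private. If $M$ is accurate, or robust to $j$ replacements, at sample size $n$, then $M^\circ$ is accurate, or robust to $j$ edits, from $n$, with the same $r$ and $\alpha$.*
2. *If $\mathbb E\operatorname{err}_r^M(X)\le e^{-j}$ for all $P$ and $X\sim P^n$, where $4\le j\le n$, then $M^\circ$ is $(r,1/10,j)$-resilient from $4n$.*
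3. *Let $j$ be an integer. Suppose that $\mathbb E\max_y\operatorname{err}^M_r(y)\le1/10$ for all $P$, where $y$ ranges over the subsequences of length $n$ of $X\sim P^{n+j}$. Then $M^\circ$ is $(r,1/10,j)$-resilient from $n+j$.*

The next lemma is the median trick in metric spaces [27, 18]. We use it only with $t=4$.

**Lemma 2.** *Let $t\ge1$ be an integer, $\alpha\le1/10$ and $n\ge\log(1/\alpha)$. If $M$ is $(r,\alpha,j)$-robust from $n$, then some estimator with the same privacy parameters is $(3r,\alpha^t,tj)$-robust from $C_tn$, where $C_t$ depends only on $t$. The same holds for resilience.*

The proofs of all lemmas are in the Appendix.

## 3 Confidence and robustness

Throughout this section, $0<\varepsilon\le1$, $0<\alpha\le1/100$ and $k=\log(1/\alpha)$.

### 3.1 Private selection without loss in $\delta$

We treat two regimes together.

- In **regime D**, a *move* is a deletion and $\lambda=1$.
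- In **regime E**, a *move* is any edit and $\lambda=\varepsilon$.

Let $\Delta(x,y)$ be the least number of moves leading from $x$ to $y$, with $\Delta(x,y)=\infty$ if there is no such sequence. Call $\varphi:\mathcal D\to[0,K]$ *regular* if $\varphi(y')\le\varphi(y)+1$ whenever one move leads from $y$ to $y'$. In regime D this condition is one-sided: inserting an entry may increase $\varphi$ by any amount.

Every $\varphi:\mathcal D\to[0,K]$ has the regular majorant
$$\varphi^\sharp(x)=\sup_y\{\varphi(y)-\Delta(x,y)\}\in[0,K].$$
It satisfies $\varphi^\sharp(x)=0$ if $\varphi$ vanishes within $K$ moves of $x$. This is the smooth upper bound of [28] on a logarithmic scale. Sensitivities that involve only deletions are studied in [22].

Let $M$ be an estimator, and let $c$ and $s_u$, $u\in U$, be regular functions with values in $[0,K]$. We think of $s_u(y)$ as a penalty for answering $u$ on the dataset $y$. Put $p=\varepsilon/(1000\lambda)$ and

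$$W(y,O)=\sum_{u\in O}M(y,u)\,e^{-\lambda\max\{c(y),\,s_u(y)\}},\qquad
\widetilde M(x,O)=\frac{\mathbb E\,W(S_p(x),O)}{\mathbb E\,W(S_p(x),U)}. \tag{3}$$

In words, we draw a subsample $y$, run $M$ on it to get $u$, and accept with probability $e^{-\lambda\max\{c(y),s_u(y)\}}$. We repeat until acceptance and release only $u$.

With $c=0$, this is an exponential mechanism [26] applied to private candidates, in the spirit of [15, 24]. The normalization then divides $\delta$ by the acceptance probability, which can be tiny. The function $c$ prevents this. If $c(y)$ is at least the median penalty of the output on $y$, then no output on $y$ has more than twice the average acceptance probability. Thus an event of probability $\delta$ cannot be magnified, and most of the selection acts on the hidden subsample. Running a private algorithm on a hidden, data-dependent input is an idea used for learning in [5].

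**Proposition 1.** *In either regime, let $0\le\delta\le\lambda$ and let $M$ be $(\lambda,\delta_0)$-private. Suppose that*

$$\delta_0\,e^{-\lambda c(y)}\le2\delta\,W(y,U)\qquad\text{for all }y\in\mathcal D. \tag{4}$$

*Then $\widetilde M$ is $(\varepsilon,\delta)$-private. Moreover, let $F\subseteq U$, $h(y)=\exp(-\lambda\inf_{u\in F}s_u(y))$, $X\sim P^N$ and $S=S_p(X)$. For every $j\ge0$,*

$$\mathbb E\sup_{x'}\widetilde M(x',F)\le e^{\varepsilon j/4}\,\frac{\sqrt{\mathbb E\,h(S)}}{\mathbb E\sqrt{W(S,U)}}, \tag{5}$$

*where $x'$ ranges over the datasets within $j$ edits of $X$.*

*Proof.* We first prove privacy. Suppose that one move leads from $y$ to $y'$. By regularity, each exponential weight at $y$ is at most $e^\lambda$ times the corresponding weight at $y'$. The weights at $y'$ are at most $e^{-\lambda c(y')}$. Hence (1) and (4) give

$$W(y,O)\le e^{2\lambda}W(y',O)+e^\lambda\delta_0e^{-\lambda c(y')}\le(1+7\lambda)W(y',O)+6\delta\,W(y',U). \tag{6}$$

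In particular, $W(y,U)\le14\,W(y',U)$.

Let $x^-$ be obtained from $x$ by deleting one entry. Let $\mu_0$ and $\mu_1$ be the conditional expectations of the measure $W(S_p(x),\cdot)$, given that this entry is dropped or kept, respectively. Divide both by the same number so that $\mu_0(U)=1$. With $\mu=(1-p)\mu_0+p\mu_1$, we have
$$\widetilde M(x^-,\cdot)=\mu_0,\qquad\widetilde M(x,\cdot)=\mu/\mu(U).$$

By (6), $\mu_1(O)-\mu_0(O)\le7\lambda\mu_0(O)+6\delta$ and $\mu_1(U)\le14$. We also have $\mu_0(O)-\mu_1(O)\le7\lambda\mu_0(O)+84\delta$. In regime D this is trivial because $\lambda=1$. In regime E it follows from (6) applied to insertions. Our choice of $p$ and the assumption $\delta\le\lambda$ now give

$$|\mu(O)-\mu_0(O)|\le0.007\,\varepsilon\,\mu_0(O)+0.084\,\delta,\qquad|\mu(U)-1|\le0.091\,\varepsilon. \tag{7}$$

Therefore $\widetilde M(x,\cdot)$ and $\widetilde M(x^-,\cdot)$ satisfy the privacy inequality in both directions with parameters $(\varepsilon/4,\delta/10)$. A replacement is a deletion followed by an insertion, so $\widetilde M$ is $(\varepsilon,\delta)$-private.

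For (5), we need the denominator in (3) to be rarely small. For a function $g$ on $\mathcal D$, write $\bar g(x)=\mathbb E\,g(S_p(x))$.

**Lemma 3.** *Let $p\le1/26$. Let $g:\mathcal D\to(0,\infty)$ be bounded, with $g(y)\le16\,g(y')$ whenever $y'$ is obtained from $y$ by one deletion. Then, for every $P$, every $N$ and $X\sim P^N$,*
$$\mathbb E\,\frac1{\bar g(X)}\le\Big(\mathbb E\sqrt{g(S_p(X))}\Big)^{-2}.$$

This is a reverse hypercontractive inequality, of the type introduced by Borell [8], for the operation of subsampling.

Take $g=W(\cdot,U)$. Since $W(y,F)\le h(y)$, we have $\widetilde M(x,F)\le\bar h(x)/\bar g(x)$. By (7), one insertion or deletion changes $\bar g$ by a factor of at most $e^{\varepsilon/8}$. The same is true of $\bar h$, because in both regimes $|h(y)-h(y')|\le2\lambda h(y')$ when $y'$ is obtained from $y$ by one deletion. Consequently,
$$\sup_{x'}\widetilde M(x',F)\le\min\Big\{1,\;e^{\varepsilon j/2}\frac{\bar h(X)}{\bar g(X)}\Big\}\le e^{\varepsilon j/4}\sqrt{\frac{\bar h(X)}{\bar g(X)}}.$$
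The Cauchy–Schwarz inequality and Lemma 3 give (5). ∎

### 3.2 The characterization

**Theorem 1.** *Let $0\le\delta\le1$, $r\ge0$ and $n\ge k$.*

1. *Suppose that some $(1,\delta)$-private estimator is $(r,1/10,k)$-resilient from $n$, and that the problem is $(r,\alpha)$-testable with $n$ observations. Then some $(\varepsilon,\delta)$-private estimator is $(13r,\alpha,k/\varepsilon)$-robust from $Cn/\varepsilon$.*
2. *Conversely, suppose that some $(1,\delta)$-private estimator is $(r,\alpha)$-accurate from $n$. Then some $(1,\delta)$-private estimator is $(r,1/10,k)$-resilient from $4n$, and the problem is $(r,\alpha)$-testable with $n$ observations.*

To restate this in terms of sample sizes, define each of the following as the least integer $n\ge\log(1/\alpha)$ with the stated property.

- $N_\delta(r,\alpha)$: some $(1,\delta)$-private estimator is $(r,\alpha)$-accurate from $n$.
- $R_\delta(r,\alpha)$: some $(1,\delta)$-private estimator is $(r,1/10,\log(1/\alpha))$-resilient from $n$.
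- $T(r,\alpha)$: the problem is $(r,\alpha)$-testable with $n$ observations.

Theorem 1 gives

$$C^{-1}N_\delta(13r,\alpha)\;\le\;\max\{R_\delta(r,\alpha),\,T(r,\alpha)\}\;\le\;4N_\delta(r,\alpha). \tag{8}$$

The same $\delta$ appears on all sides, and $C$ does not depend on the model, the metric, $\alpha$ or $\delta$.

The testing term is classical. Suppose that $\mathcal P$ is dominated and that the sets $\{P\in\mathcal P:d(\theta(P),u)\le r\}$ are convex. Suppose also that distributions with parameters more than $2r$ apart have Hellinger affinity at most $1-H^2$. The tests of Le Cam and Birgé [21, 7] then have errors at most $(1-H^2)^n$, so $T(r,\alpha)\le\lceil k/H^2\rceil$. When $H$ is of order $r/\sigma$, this is the sub-Gaussian requirement $r\gtrsim\sigma\sqrt{k/n}$.

*Proof.* For part 2, restrict the estimator to $\mathcal X^n$ and apply Lemma 1(1) and (2) with $j=k$. To test $u$ against $v$, select $u$ exactly when the estimate is within $2r$ of $u$.

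Part 1 has two steps. We first build an estimator $A$ that has high confidence but no privacy. By Lemma 3, many runs of the given estimator on subsamples of one sample are very likely to include an accurate run. A tournament then identifies an accurate one. The second hypothesis in each of the next two lemmas is for later use.

**Lemma 4.** *Let $n\ge k$ and let the problem be $(r,\alpha)$-testable with $n$ observations. Suppose that some estimator is either $(r,1/10,k)$-resilient from $n$, or $(1,\alpha)$-private and $(r,1/10)$-accurate from $n$. Then there is an estimator $A$ that is $(5r,\alpha^4)$-accurate and $(5r,1/10,4k)$-resilient from $Cn$.*

Next we use $A$ to define the penalties in (3). In the following statement, *tolerant* means resilient in regime D and robust in regime E.

**Lemma 5.** *In either regime, let $0\le\delta\le\lambda$, $K=4k/\lambda$ and $n\ge4k$. Let $A$ be $(r_A,\alpha^4)$-accurate and $(r_A,1/10,K)$-tolerant from $n$. Let $M$ be either*

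*(a) $(\lambda,\delta)$-private and $(r_M,1/10,K)$-tolerant from $n$, or*

*(b) $(\lambda,\delta\alpha^4)$-private and $(r_M,1/10)$-accurate from $n$.*

*Then some $(\varepsilon,\delta)$-private estimator is $(r_M+2r_A,\alpha,k/\varepsilon)$-robust from $8000\lambda n/\varepsilon$.*

Lemma 2 turns the given estimator into a $(1,\delta)$-private estimator $M$ that is $(3r,1/10,4k)$-resilient from $Cn$. Lemma 4 supplies $A$ with $r_A=5r$. Lemma 5(a) in regime D completes the proof. ∎

Applying part 2 and then part 1 gives the following.

**Corollary 1.** *Let $0\le\delta\le1$ and $n\ge k$. If some $(\varepsilon,\delta)$-private estimator is $(r,\alpha)$-accurate from $n$, then some $(\varepsilon,\delta)$-private estimator is $(13r,\alpha,k/\varepsilon)$-robust from $Cn/\varepsilon$.*

At that sample size, the tolerated fraction of corruptions is of order $k/n$, whatever the value of $\delta$. In particular, a private estimator whose failure probability is exponentially small in $n$ yields a private estimator that tolerates a constant fraction of outliers.

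### 3.3 Small values of $\varepsilon$

Theorem 1 costs a factor $1/\varepsilon$ in sample size. Stronger robustness hypotheses remove it.

**Theorem 2.** *Let $0\le\delta\le\varepsilon$ and $n\ge k$. Suppose that some estimator, not necessarily private, is $(r,\alpha,k/\varepsilon)$-robust from $n$. Suppose also that some $(\varepsilon,\delta)$-private estimator is $(r,1/10,k/\varepsilon)$-robust from $n$. Then some $(\varepsilon,\delta)$-private estimator is $(9r,\alpha,k/\varepsilon)$-robust from $Cn$.*

*Conversely, if $\delta\le\varepsilon\alpha$ and some $(\varepsilon,\delta)$-private estimator is $(r,\alpha)$-accurate from $n$, then both hypotheses hold with $(3r,Cn)$ in place of $(r,n)$.*

*Proof.* Apply Lemma 2 with $t=4$ to both estimators, and then Lemma 5(a) in regime E with $r_M=r_A=3r$.

The converse is the group privacy argument of [14]. Since $\delta\le\varepsilon\alpha$, one edit multiplies $\operatorname{err}_r+\alpha$ by at most $e^\varepsilon$. The estimator is therefore $(r,2\alpha^{3/4},k/(4\varepsilon))$-robust. As $2\alpha^{3/4}\le\sqrt\alpha\le1/10$, Lemma 2 with $t=4$ applies. ∎

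This gives the extension to other robust statistics requested in [3]. Suppose that, with probability $1-\alpha$, a statistic has error at most $a+\sigma\sqrt{k/n}+\Gamma j/n$ after any $j\le k/\varepsilon$ replacements. Suppose that it has an $(\varepsilon,\delta)$-private version in the following weak sense. Outside an event of probability $0.04$ for the sample, the private version is within $\rho$ of the statistic with probability $0.95$ on each of these modified datasets. Lemma 1 and Theorem 2 then give an $(\varepsilon,\delta)$-private estimator on $Cn$ observations whose error is at most
$$9\Big(a+\rho+\sigma\sqrt{\frac{\log(1/\alpha)}n}+\frac{\Gamma\log(1/\alpha)}{\varepsilon n}\Big)$$
with probability $1-\alpha$. No assumption on the tails of the private version is needed.

## 4 Discussion on mean estimation

The empirical mean is not robust, but it is resilient, and Theorem 1 asks for no more. Let $\mathcal X=\Theta$ be a separable Banach space and let $\theta(P)$ be the mean of $P$. Write $\operatorname{av}(y)$ for the average of a dataset $y$.

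**Corollary 2.** *Let $M$ be a $(1,\delta)$-private estimator on $\mathcal X^n$. Suppose that every $P\in\mathcal P$ satisfies the following.*

- *$\operatorname{Var}\,t(X_1)\le\sigma^2$ for every linear functional $t$ of norm at most one.*
- *$\mathbb E\|\operatorname{av}(X_1,\dots,X_n)-\theta(P)\|\le w$.*
- *With probability at least $0.97$, every subsequence $y$ of length $n$ of a sample of size $2n$ satisfies $M(y,\{u:\|u-\operatorname{av}(y)\|>\rho\})\le0.03$.*

*Then, for all $0<\varepsilon\le1$ and $e^{-n}\le\alpha\le1/100$, there is an $(\varepsilon,\delta)$-private estimator $\tilde\theta$ on $\lceil Cn/\varepsilon\rceil$ observations such that, with probability at least $1-\alpha$,*
$$\|\tilde\theta-\theta(P)\|\le C\Big(\rho+w+\sigma\sqrt{\frac{\log(1/\alpha)}n}\Big).$$
*This remains true after $\log(1/\alpha)/\varepsilon$ adversarial edits.*

The last two terms have the form of the non-private bounds for general norms [25]. Privacy adds the term $\rho$, which is measured at constant confidence. The third hypothesis holds for any algorithm with a worst-case guarantee on a set supporting $P$. It also holds for any algorithm that is accurate on all datasets of diameter at most $D$, provided that the sample has such a diameter with probability $0.97$. Unbounded data are therefore allowed.

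*Proof.* Let $k=\log(1/\alpha)$, $j=\lfloor k\rfloor$ and $\xi_i=X_i-\theta(P)$ for $i\le n+j$. By Jensen's inequality, $\mathbb E\|\sum_i\xi_i\|\le2nw$. For $|I|=j$ and $\tau>0$,
$$\Big\|\sum_{i\in I}\xi_i\Big\|\le k\tau+\sup_{\|t\|\le1}\sum_{i\le n+j}(t(\xi_i)-\tau)_+ .$$
Each summand has mean at most $\sigma^2/(4\tau)$. By symmetrization and contraction, the supremum of the centered sum has mean at most $4\,\mathbb E\|\sum_i\xi_i\|$. Optimizing over $\tau$ gives
$$\mathbb E\max_y\|\operatorname{av}(y)-\theta(P)\|\le b:=10w+\sigma\sqrt{2k/n},$$
where $y$ ranges over the subsequences of length $n$.

Put $r=\rho+25b$. By Markov's inequality, $\mathbb E\max_y\operatorname{err}_r^M(y)\le0.04+0.03+0.03$. Lemma 1(3) shows that $M^\circ$ is $(r,1/10,k)$-resilient from $2n$.

If $\|u-v\|>4r$, choose $t$ of norm one with $t(v-u)=\|v-u\|$. Estimate $t(\theta(P))$ by the median of $\lceil8k\rceil$ block means, each of size $\lceil n/k\rceil$. This uses at most $18n$ observations. By the inequalities of Chebyshev and Hoeffding, its error is at most $2\sigma\sqrt{k/n}\le r$ with probability $1-\alpha$. Comparing it with $t(u+v)/2$ gives the required test. Now apply Theorem 1. ∎

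One might hope to replace $R_\delta$ in (8) by the sample size of private estimation at constant confidence. The next theorem shows that, up to a fixed power of $\delta$, this is possible when $\log(1/\alpha)=O(\log(1/\delta))$. Beyond that range it fails, even for the mean of a symmetric location family.

**Theorem 3.** *Let $\alpha,\delta\in(0,1/100]$, $k=\log(1/\alpha)$ and $\ell=\log(1/\delta)$.*

1. *For every problem and every $r$,*
$$N_\delta(33r,\alpha)\le C\Big(1+\frac k\ell\Big)\max\big\{N_{\delta^5}(r,1/10),\;T(r,\max\{\alpha,\delta\})\big\}.$$
2. *If $2\ell\le k\le\delta^{-1/2}$, there is a spherically symmetric location family in a Euclidean space such that, with $r=1/132$,*
$$N_{\delta^5}(r,1/10)\le Ck,\qquad T(r,\alpha)\le N_1(r,\alpha)\le Ck,\qquad N_\delta(33r,\alpha)\ge\frac{k^2}{4\ell}.$$

Here $N_1$ is the non-private sample size. In part 2, privacy alone and confidence alone each cost $O(k)$ observations, while together they cost a further factor $k/\ell$.

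*Proof.* For part 1, let $\alpha'=\max\{\alpha,\delta\}$, so that $\delta^5\le\delta\alpha'^4$. Let $n$ be the maximum on the right-hand side. Apply Lemma 4 under its second hypothesis, and then Lemma 5(b) in regime D, with $\alpha'$ in place of $\alpha$ and $\varepsilon=1$. This gives a $(1,\delta)$-private estimator that is $(11r,\alpha')$-accurate from $Cn$.

If $\alpha<\delta$, run it on $m=\lceil4k/\ell\rceil$ disjoint blocks of that size. Return an output within $22r$ of more than half of the outputs, if there is one. The error exceeds $33r$ with probability at most $2^m\delta^{m/2}\le\delta^{m/4}\le\alpha$.

For part 2, let $\eta=\ell/k\le1/2$, $D=\lceil\delta^{-2}\rceil$ and
$$P_\theta=\eta\,\mathrm{Dirac}(\theta)+(1-\eta)\,\mathcal N(\theta,I_D/D),\qquad\theta\in\mathbb R^D.$$
A rare atom that reveals the parameter was used in [6] to separate learning from robust learning.

Since $\mathbb E\|X_1-\theta\|^2\le1$, the rounded average of a constant number of observations is within $r/3$ of $\theta$ with probability $0.99$. Aggregating $O(k)$ such averages as above gives $N_1(r,\alpha)\le Ck$. The bound on $T$ follows from Theorem 1(2).

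For the private upper bound we use propose-test-release for the mode [11, 30]. Let $\gamma(x)$ be the difference between the two largest multiplicities in $x$. One replacement changes it by at most $2$. With $Z$ standard Laplace, release the rounded mode if $\gamma(x)+2Z>2+10\ell$, and a fixed point otherwise. If two neighbors have the same mode, the outputs satisfy the $(1,0)$ privacy inequality. If their modes differ, both have $\gamma\le2$, so each mode is released with probability at most $\delta^5/2$. The procedure is thus $(1,\delta^5)$-private. Under $P_\theta$ the Gaussian observations are distinct, so it succeeds with probability $0.9$ once $\eta n\ge C\ell$, that is, once $n\ge Ck$.

For the lower bound, suppose that a $(1,\delta)$-private estimator on $N\le k/(4\eta)$ observations has error at most $1/4$ with probability $1-\alpha$. The probability that no observation comes from the atom is $(1-\eta)^N\ge e^{-2\eta N}\ge\sqrt\alpha$. Hence, on purely Gaussian samples, the estimator fails with probability at most $\sqrt\alpha\le1/10$ for every $\theta$.

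We rule this out by a tracing argument, as in [13, 10]. Let $\theta,Z_1,\dots,Z_N$ be independent $\mathcal N(0,I_D/D)$ vectors and let $X_i=\theta+Z_i$. Let $V$ be the output divided by its norm, with $V=0$ if the output is zero. On success, $\langle V,\theta\rangle\ge\|\theta\|-1/2$, and always $\langle V,\theta\rangle\ge-\|\theta\|$. Since $\mathbb E\|\theta\|\ge\sqrt{1-1/D}\ge0.99$,
$$\mathbb E\langle V,\theta\rangle\ge0.8\,\mathbb E\|\theta\|-\tfrac12>\tfrac14 .$$

Given the data, $\theta$ and $\sum_iZ_i$ have the same conditional mean $\sum_iX_i/(N+1)$. Thus $\mathbb E\langle V,\theta\rangle=\sum_i\mathbb E\langle V,Z_i\rangle$. Let $V^{(i)}$ be computed after replacing $Z_i$ by an independent copy. Then $V^{(i)}$ is independent of $Z_i$, and (1) gives
$$\mathbb E\langle V,Z_i\rangle\le e\,\mathbb E\langle V^{(i)},Z_i\rangle_++\delta\,\mathbb E\|Z_i\|\le\frac e{\sqrt D}+\delta\le4\delta .$$
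It follows that $N>1/(16\delta)$. But $N\le k^2/(4\ell)<1/(16\delta)$, a contradiction. ∎

## 5 Conclusion

For fixed $\varepsilon$, a private estimator can reach confidence $1-\alpha$ exactly when two balls can be tested at that level and some private estimator survives $\log(1/\alpha)$ deletions, up to constant factors. Such an estimator can always be taken to be robust to arbitrary corruptions as well. Neither statement requires any relation between $\alpha$ and $\delta$.

Our constants are large, the estimators depend on $r$ and $\alpha$, and evaluating the weights in (3) may take exponential time or worse. The equivalence is uniform in $\varepsilon$ only when $\delta\le\varepsilon\alpha$. A characterization that is uniform in $\varepsilon$ when $\alpha$ is much smaller than $\delta$ remains open.

## Appendix

### Proof of Lemma 1

1. We claim that the tuples drawn from two datasets one edit apart can be coupled to differ in at most one position. If the padded datasets have the same size, they differ in at most one element up to order, and the claim is clear. Otherwise one of them has an extra element. Order the larger dataset uniformly at random and take its first $n$ entries. If the extra element is among them, substitute entry $n+1$ for it. By symmetry, the result is a uniform tuple from the smaller dataset.

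   Privacy follows by averaging over this coupling. Chaining $j$ such couplings gives robustness, since the tuple drawn from $X\sim P^N$, $N\ge n$, has law $P^n$. Accuracy is the case $j=0$.

2. Let $N\ge4n$, and let $y$ be obtained from $X\sim P^N$ by deleting $i\le j$ entries. The tuple drawn from $X$ avoids these entries with probability
$$\prod_{a=0}^{i-1}\Big(1-\frac n{N-a}\Big)\ge(2/3)^j.$$
Given this event, it is a uniform tuple from $y$. Hence $\operatorname{err}_r^{M^\circ}(y)\le(3/2)^j\operatorname{err}_r^{M^\circ}(X)$ for all such $y$ simultaneously. The right-hand side has mean at most $(3/(2e))^j\le1/10$.

3. Order $X\sim P^N$, $N\ge n+j$, uniformly at random. For any set of at most $j$ deleted entries, the first $n$ surviving entries form a uniform tuple from the reduced dataset. They also form a subsequence of the first $n+j$ entries, which have law $P^{n+j}$. Bound the error by the maximum over such subsequences and take expectations. ∎

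### Proof of Lemma 2

Assign each entry independently and uniformly to one of $20t$ blocks, and run $M$ independently on each block. Return the first output that is within $2r$ of more than $10t$ of the outputs, or the first output if there is none. For a fixed assignment, one edit affects one block, so privacy is preserved.

If more than $10t$ outputs are within $r$ of $\theta(P)$, the result is within $3r$. Suppose that at most $tj$ edits, or deletions, are applied to $X$. Couple the assignments so that unchanged entries keep their blocks. At most $t$ blocks undergo more than $j$ changes. A failure therefore requires at least $9t$ of the other blocks to fail.

Let $\zeta_i$ be the supremum of $\operatorname{err}_r^M$ over the datasets within $j$ changes of the original block $i$. Given $X$ and the assignment, the failure probability is at most $\sum_{|I|=9t}\prod_{i\in I}\zeta_i$, whatever the changes. The $\zeta_i$ are independent given the assignment. If all blocks have at least $n$ entries, this sum has mean at most $2^{20t}\alpha^{9t}\le\alpha^{2t}$.

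For $N\ge40tn$, some block has fewer than $n$ entries with probability at most $20t\,e^{-N/(160t)}$. Since $n\ge\log(1/\alpha)$, this is at most $\alpha^{2t}$ once $N\ge C_tn$. Finally, $2\alpha^{2t}\le\alpha^t$. ∎

### Proof of Lemma 3

For $0\le t\le4$ and $p\le1/26$, we have $p(t+1)^2\le1-p$. Therefore

$$\frac1{1+p(t^2-1)}=1-p(t^2-1)+\frac{p^2(t^2-1)^2}{1+p(t^2-1)}\le1-p(t^2-1)+p(t-1)^2=1-2p(t-1). \tag{9}$$

We tensorize this in the usual way (see [20]), by induction on $N$ for all admissible $g$ at once. The case $N=0$ is an equality.

Write $X=(X',z)$ with $X'\sim P^{N-1}$. Let $\nu$ be the law of the sequence $\omega$ that is empty with probability $1-p$ and otherwise consists of one draw from $P$. The function $g_\omega(y)=g(y,\omega)$, obtained by appending $\omega$, satisfies the hypothesis of the lemma. Put $G(\omega)=\bar g_\omega(X')$. Then
$$\bar g(X)=(1-p)G(\varnothing)+pG(z),\qquad G(z)\le16\,G(\varnothing).$$

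Apply (9) with $t=\sqrt{G(z)/G(\varnothing)}$ and integrate over $z$. Since $1-2a\le(1+a)^{-2}$ for $a>-1$, we get
$$\mathbb E_z\frac1{\bar g(X)}\le\frac{(1+p\,\mathbb E_z(t-1))^{-2}}{G(\varnothing)}=\Big(\int\sqrt G\,d\nu\Big)^{-2}.$$

Let $b(\omega)=\mathbb E\sqrt{g_\omega(S_p(X'))}$ and $B=\int b\,d\nu=\mathbb E\sqrt{g(S_p(X))}$. Jensen's inequality for $v\mapsto v^{-2}$ under the probability measure $b\,d\nu/B$ gives
$$\Big(\int\sqrt G\,d\nu\Big)^{-2}\le B^{-3}\int\frac{b^3}G\,d\nu .$$
By the induction hypothesis, $\mathbb E[1/G(\omega)]\le b(\omega)^{-2}$. Taking the expectation over $X'$ bounds the right-hand side by $B^{-2}$. ∎

### Proof of Lemma 4

Call the given estimator $M$. Fix $P$ and let $G=\{u:d(u,\theta(P))\le r\}$. Take $p=1/26$, $X\sim P^{208n}$ and $S=S_p(X)$. By (2), $\mathbb P(|S|<n)\le\alpha$.

We first find a function $g$ that satisfies the hypothesis of Lemma 3 and

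$$g\le2M(\cdot,G)+\alpha,\qquad\mathbb E\sqrt{g(S)}\ge3/4 . \tag{10}$$

If $M$ is resilient, let $\varphi=k\,\mathbf 1\{\operatorname{err}_r^M\ge1/2\}$ and $g=e^{-\varphi^\sharp}$, with the majorant taken in regime D. Regularity gives $g(y)\le e\,g(y')$ for a deletion. The first inequality in (10) follows from $g\le e^{-\varphi}$. By Markov's inequality, $g(S)=1$ with probability at least $1-1/5-\alpha$, which gives the second.

If $M$ is $(1,\alpha)$-private and accurate, take $g=M(\cdot,G)+\alpha$. Privacy gives $g(y)\le e\,g(y')$, and $\mathbb E\sqrt{g(S)}\ge0.9(1-\alpha)$.

In both cases Lemma 3 gives $\mathbb E[1/\bar g(X)]\le2$, so $\mathbb P(\bar g(X)<2\alpha)\le4\alpha$. Outside this event, (10) shows that a run of $M$ on a fresh subsample of $X$ lands in $G$ with conditional probability at least $\alpha/2$. Perform $\lceil2k/\alpha\rceil$ such runs. They all miss $G$ with probability at most $5\alpha\le\sqrt\alpha$.

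Repeat this on ten independent samples. We obtain a list of at most $\alpha^{-3}$ candidates, which meets $G$ with probability at least $1-\alpha^5$. The construction of the list does not use $P$.

We now run a tournament in the manner of [21, 7]. On $33n$ new observations, the majority of $33$ tests has error at most $2^{33}\alpha^{17}\le\alpha^8$. Use it to compare every two candidates that are more than $4r$ apart. Return the first candidate that loses no comparison, or the first candidate if there is none.

Let $u_0$ be the first candidate in $G$. Given the list, $u_0$ wins all its comparisons with probability at least $1-\alpha^5$. In that case an undefeated candidate exists, and every undefeated candidate is within $4r$ of $u_0$. The error therefore exceeds $5r$ with probability at most $2\alpha^5\le\alpha^4$. Lemma 1(1) and (2), with $j=4k$, give the estimator $A$. ∎

### Proof of Lemma 5

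Define
$$q_u(y)=K\,\mathbf 1\big\{A\big(y,\{v:d(v,u)\le r_M+r_A\}\big)\le1/2\big\},\qquad s_u=q_u^\sharp .$$

In case (a), let $m(y)$ be the least $t\ge0$ with $M(y,\{u:s_u(y)\le t\})\ge1/2$, and put $c=m^\sharp$. Since $c\ge m$, we have $W(y,U)\ge e^{-\lambda c(y)}/2$. Thus (4) holds with $\delta_0=\delta$.

In case (b), put $c=0$. Then $W(y,U)\ge e^{-\lambda K}=\alpha^4$, and (4) holds with $\delta_0=\delta\alpha^4$.

In both cases Proposition 1 shows that $\widetilde M$ is $(\varepsilon,\delta)$-private.

Fix $P$, and put
$$G=\{u:d(u,\theta(P))\le r_M\},\qquad F=\{u:d(u,\theta(P))>r_M+2r_A\}.$$
By the triangle inequality,

$$\operatorname{err}^A_{r_A}(y)<\tfrac12\quad\Longrightarrow\quad q_u(y)=0\ \text{ for all }u\in G,\ \text{ and }\ q_u(y)=K\ \text{ for all }u\in F. \tag{11}$$

Let $X\sim P^N$ with $N\ge8000\lambda n/\varepsilon$, and let $S=S_p(X)$. By (2), $\mathbb P(|S|<n)\le\alpha^4$.

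*The numerator of (5).* By Markov's inequality, $\operatorname{err}^A_{r_A}(S)\ge1/2$ with probability at most $3\alpha^4$. Otherwise (11) gives $h(S)\le e^{-\lambda K}=\alpha^4$. Hence $\mathbb E\,h(S)\le4\alpha^4$.

*The denominator of (5).* Consider the event on which the following two statements hold.

- $\operatorname{err}^A_{r_A}(y)<1/2$ for all $y$ within $K$ moves of $S$.
- $\operatorname{err}^M_{r_M}(y)<1/2$ for all such $y$ in case (a), and for $y=S$ in case (b).

By Markov's inequality, this event has probability at least $1-\frac15-\frac15-\alpha^4\ge\frac12$. On it, (11) gives $s_u(S)=0$ for all $u\in G$. By regularity, $s_u(y)\le\Delta(S,y)$ for all $u\in G$ and all $y$.

In case (a), it follows that $m(y)\le\Delta(S,y)$ whenever $\Delta(S,y)\le K$, because $M(y,G)>1/2$. The same inequality holds for all other $y$, since $m\le K$. Thus $c(S)=0$, as is also true in case (b). So on this event $W(S,U)\ge M(S,G)>1/2$, and
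$$\mathbb E\sqrt{W(S,U)}\ge\frac1{2\sqrt2}>\frac13 .$$

Taking $j=k/\varepsilon$ in (5) now gives
$$\mathbb E\sup_{x'}\widetilde M(x',F)\le\alpha^{-1/4}\cdot2\alpha^2\cdot3=6\alpha^{7/4}\le\alpha ,$$
since $\alpha\le1/100$. ∎
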